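# Sharp growth of the attention action on the unit hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token moving under self-attention with identity weights minimizes a functional whose optimal value is minus one half of the token's action, its accumulated squared speed. If the context is frozen, the action is at most 4. We show that if the context also evolves, the largest action over $N$ layers on $\mathbb S^{d-1}$, $d\ge3$, has exact order $N^{(d-1)/(d+1)}$ at all sufficiently low temperatures. The upper bound is uniform in the number of tokens. The lower bound is a prompt that keeps one token moving at speed $cN^{-1/(d+1)}$ in every layer. Thus a token can need order $\epsilon^{-(d+1)}$ layers to become $\epsilon$-stationary, against $O(\epsilon^{-2})$ in a frozen context. The lower bound on the action also holds for the continuous flow.

**AMS MSC Classifications (2020):** 68T07, 49J15, 34A60, 52A41

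## 1 Preliminaries

We begin from Gracyk (2025), who shows that each token trajectory of the spherical attention flow is critical for an explicit functional, and who gives a discrete version for finitely many layers. That work motivates its Lagrangians by the picture of a token moving monotonically through a potential. The picture suggests strengthening the variational principle to a bound on its optimal value that is independent of depth, prompt and temperature. We show that no such bound exists, and find the best replacement at low temperature.

The model comes from Geshkovski et al. (2023). Their gradient flow structure bounds the action of a token in the flow by $n^2/(2\beta)$, for $n$ tokens at inverse temperature $\beta$. This says little about long prompts. Low temperatures have been studied through metastability (Geshkovski et al., 2024) and concentration (Alcalde et al., 2026).

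The closest work to our construction is Alcalde et al. (2025). For hardmax attention with $n$ fixed, they show that the convex hull shrinks and that, under geometric hypotheses, tokens move straight to the vertices of their Voronoi-type cells. Our Lemma 2 is a weighted spherical analogue. Our prompts have $\beta\sim\log n$, the scaling identified as critical by Chen et al. (2025). To our knowledge, neither of our bounds was known, nor was it known that a token's action is unbounded in fixed dimension. Our contributions are as follows.

We prove that the action over $N$ layers is $O(N^{(d-1)/(d+1)})$ for every prompt when $\beta\ge N\log N$ (Theorem 1).

We construct prompts that attain this order for every $d\ge3$ and all large $\beta$ (Theorems 2 and 3). On the two-dimensional sphere the worst action is already of order $\sqrt N$.

We carry the lower bound to the flow, and prove that it is sharp there for the action sampled at unit depths (Theorem 4).

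## 2 The Transformer as a layer map

The query, key and value matrices are the identity. Let $\mu(t)$ be the empirical measure of $x_1(t),\dots,x_n(t)\in\mathbb S^{d-1}$, and let $\mathcal P_x^\perp y=y-\langle x,y\rangle x$. Set
$$\Phi_t(x)=\frac1\beta\log\int e^{\beta\langle x,y\rangle}d\mu(t,y),\qquad v_i(t)=\mathcal P^\perp_{x_i(t)}\nabla\Phi_t(x_i(t)).$$
The potential $\Phi_t$ is convex and 1-Lipschitz on $\mathbb R^d$, and $|\Phi_t|\le1$ on the sphere. The *flow* is $\dot x_i=v_i$. For a step $0<\tau<1/2$, the *layer map* is an Euler step followed by normalization:
$$x_i(t+\tau)=R_{x_i(t)}(v_i(t)),\qquad R_x(v)=\frac{x+\tau v}{\|x+\tau v\|}.\tag{1}$$
We call $t$ the depth and the initial configuration the prompt.

## 3 Geometry background

For unit vectors write $D(x,p)=1-\langle x,p\rangle=\frac12\|x-p\|^2$. Let $F$ be convex and 1-Lipschitz on $\mathbb R^d$. An *$F$-step* is a move from $x$ to $R_x(\mathcal P_x^\perp m)$ with $m\in\partial F(x)$.

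**Lemma 1.** *Let $x,y,p$ be unit vectors.*

*(a) If $\|m\|\le1$ and $y'=R_y(\mathcal P_y^\perp m)$, then $\langle x,y'-y\rangle\le\tau\langle x-y,m-y\rangle$.*

*(b) If $v\in\mathcal P_x^\perp\partial F(x)$, then $\langle v,p\rangle\le F(p)-F(x)+D(x,p)$.*

*(c) If $v,V$ are tangent at $x,p$ and have norm at most 1, then*
$$(1+\tau^2)D(R_x(v),R_p(V))\ge D(x,p)-\tau\big(\langle v,p\rangle+\langle V,x\rangle\big).$$

*(d) Every point of the sphere is the endpoint of exactly one $F$-step.*

*Proof.* (a) Put $v=\mathcal P_y^\perp m$, $\omega=\langle m,y\rangle$ and $\rho=\|y+\tau v\|$. Then $\rho-1\le\tau^2\|v\|^2/2\le\tau^2(1-\omega)$, and
$$\langle x,y'-y\rangle=\tau\langle x,v\rangle-(\rho-1)\langle x,y'\rangle,\qquad \langle x-y,m-y\rangle=\langle x,v\rangle+(1-\omega)D(x,y).$$
The claim is immediate if $\langle x,y'\rangle\ge0$. Otherwise $\langle x,y\rangle<\tau$, so $D(x,y)\ge\tau$, which also suffices.

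(b) If $v=\mathcal P_x^\perp m$, then $\langle v,p\rangle=\langle m,p-x\rangle+\langle m,x\rangle D(x,p)$.

(c) Expand $\langle x+\tau v,p+\tau V\rangle$ and use $1+\tau^2\langle v,V\rangle\le\|x+\tau v\|\|p+\tau V\|\le1+\tau^2$.

(d) Given $x'$, minimize $\tau F(x)-\log\langle x,x'\rangle$ over the open hemisphere about $x'$. At a minimizer, $x+\tau\mathcal P_x^\perp m=x'/\langle x,x'\rangle$ for some $m\in\partial F(x)$. If $F$-steps from $x$ and $p$ have the same endpoint, (b) and (c) give $(1-2\tau)D(x,p)\le0$. $\square$

## 4 Lagrangian background

Fix a token $x=x_1$ with velocity $v=v_1$. The functional in Theorem 1 of Gracyk (2025) and its discrete surrogate are
$$\mathcal A[h]=\int_0^T\Big(\tfrac12\|\dot h\|^2-\langle\dot h,v\rangle\Big)dt+\tfrac12\|h(0)-x(0)\|^2,\qquad \widetilde{\mathcal A}[h]=\tau\sum_{k=0}^{N-1}\Big(\tfrac12\|h_k\|^2-\langle h_k,v(k\tau)\rangle\Big).$$
We have included the factor $1/\beta$ in $\Phi_t$ so that the token itself is the minimizer. Without it, the optimal values are multiplied by $\beta^2$. Completing the square,
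$$\min\mathcal A=-\tfrac12\int_0^T\|\dot x\|^2dt,\qquad \min\widetilde{\mathcal A}=-\tfrac12E_N,\qquad E_N:=\tau\sum_{k=0}^{N-1}\|v(k\tau)\|^2.$$
We call $E_N$ the *action*. With $m=\nabla\Phi_t(x)$ and $\rho=\|x+\tau v\|$, convexity gives
$$\Phi_t(x(t+\tau))-\Phi_t(x(t))\ge\frac{\tau\|v\|^2-(\rho-1)\langle m,x\rangle}{\rho}\ge\frac\tau2\|v(t)\|^2.\tag{2}$$
If $\Phi_t$ did not depend on $t$, summing would give $E_N\le4$.

## 5 Upper bounds on the action

**Theorem 1.** *Let $d\ge2$, $\beta\ge1$ and $\kappa=(2+d\log5\beta)/\beta$. For every prompt of any length and every $N\ge1$,*
$$E_N\le C_d\,N^{\frac{d-1}{d+1}}(1+N\kappa)^{\frac2{d+1}}.\tag{3}$$
*In particular, $E_N\le C_d'N^{(d-1)/(d+1)}$ if $N\ge2$ and $\beta\ge N\log N$.*

*Remark.* Paying for motion with a monotone integral is an idea from Manselli and Pucci (1991), also used in nested convex body chasing (Bubeck et al., 2018). The square-root cap scaling below is the one in Dudley (1974).

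*Proof.* We show that the potential almost decreases with depth at every point, and then that a decreasing sequence of convex functions cannot have many large drops.

Partition the sphere into $M\le(5\beta)^d$ cells of diameter at most $1/\beta$. Fix $t$ and a unit vector $z$. Let $\pi_j\propto e^{\beta\langle z,x_j\rangle}$ be the attention weights at $z$, and let $m_j=\nabla\Phi_t(x_j)$. If $x_j$ lies in the cell $Q$, then
$$e^{\beta(\Phi_t(x_j)-\Phi_t(z))}=\sum_l\pi_le^{\beta\langle x_j-z,x_l\rangle}\ge\pi(Q)\,e^{\beta\langle x_j-z,x_j\rangle-2}.$$
Together with $\Phi_t(z)\ge\Phi_t(x_j)+\langle z-x_j,m_j\rangle$, this gives $\beta\langle z-x_j,m_j-x_j\rangle\le2-\log\pi(Q)$. By Lemma 1(a),
$$e^{\beta(\Phi_{t+\tau}(z)-\Phi_t(z))}=\sum_j\pi_je^{\beta\langle z,x_j(t+\tau)-x_j(t)\rangle}\le e^{2\tau}\sum_Q\pi(Q)^{1-\tau}\le(e^2M)^\tau.$$
Hence $f_k=\Phi_{k\tau}-k\tau\kappa$ is nonincreasing in $k$ on the sphere. Define
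$$\Delta_k=\max_{\mathbb S^{d-1}}(f_k-f_{k+1}),\qquad f_k^\flat(z)=\min_{y\in\mathbb S^{d-1}}\big(f_k(y)-4\langle y,z\rangle\big).$$
Let $y_0$ attain $\Delta_k$. Put $v_0=\mathcal P_{y_0}^\perp\nabla f_k(y_0)$ and $z_0=(1-\|v_0\|^2/16)^{1/2}y_0+v_0/4$. By Lemma 1(b),
$$f_k(y)-f_k(y_0)-4\langle y-y_0,z\rangle\ge\|y-y_0\|^2-4\|y-y_0\|\|z-z_0\|\ge-4\|z-z_0\|^2.$$
Testing $f_{k+1}^\flat$ at $y_0$ now gives $f_k^\flat(z)-f_{k+1}^\flat(z)\ge\Delta_k-4\|z-z_0\|^2$. This difference is also nonnegative, and $\Delta_k\le2+\kappa\le C_d$. Its integral over the sphere is therefore at least $c_d\Delta_k^{(d+1)/2}$. The integrals telescope, and $f_0^\flat-f_N^\flat\le2+N\kappa$. By Hölder's inequality,
$$\sum_{k<N}\Delta_k\le C_dN^{\frac{d-1}{d+1}}(1+N\kappa)^{\frac2{d+1}}.\tag{4}$$
Summing (2) gives $E_N/2\le2+\sum_{k<N}\Delta_k$. $\square$

## 6 Hardmax dynamics with levels

Consider finitely many *sites* $y_j(t)\in\mathbb S^{d-1}$, each with a fixed *level* $u_j\ge0$. A site will represent $\lceil e^{\beta u_j}\rceil$ coincident tokens, so we call a site of larger level *heavier*. The *score* of site $j$ at $x$ is $u_j-1+\langle x,y_j(t)\rangle$. On the sphere this equals $u_j-\frac12\|x-y_j(t)\|^2$.

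Let $\Psi_t(x)$ be the largest score. A site is *active* at $x$ if it attains this maximum, and *self-active* if it is active at its own position. In a *hard solution*, every site makes a $\Psi_t$-step at every grid depth $t\in\tau\mathbb N$.

A site no heavier than $j$ can be active at $y_j$ only if it sits at $y_j$, where it contributes zero velocity. The steps available to site $j$ are thus exactly the $F_{j,t}$-steps, where
$$F_{j,t}=\max\{u_j,\ \text{scores of the sites strictly heavier than }j\}.\tag{5}$$
We can therefore build a hard solution one site at a time, in order of decreasing level. By Lemma 1(d), a new site may be placed anywhere at any depth, and it then has a unique past.

**Lemma 2.** *In a hard solution, $\Psi_t$ is nonincreasing in $t$ on the sphere. Add a site $z$ no heavier than the others.*

*(a) If $z$ is self-active, it may rest for as long as we wish.*

*(b) Suppose a resting, self-active site $y$ is active at $z$, at angle at most $\pi/2$. Then $z$ may "fly" to $y$, that is, take steps with $m=y$, for as long as $y$ rests. Over depth $q$ their angle is multiplied by at most $e^{-q/2}$.*

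*Proof.* By Lemma 1(a), the new score of site $j$ at $x$ is at most a convex combination of its old score and
$$u_j+\langle x-y_j,m\rangle\le\Psi_t(y_j)+\langle x-y_j,m\rangle\le\Psi_t(x).$$
This proves monotonicity, and (a) follows.

Points on the arc from $z$ to $y$ have the form
$$\alpha z+\alpha'y,\qquad 0\le\alpha\le1,\quad\alpha'\ge1-\alpha.\tag{6}$$
For any other site $k$ of the given solution, the linear function $\langle\cdot,y-y_k\rangle$ is at least $u_k-u_y$ at both ends, and is nonnegative at $y$. So it is at least $u_k-u_y$ on the arc. Thus $y$ is active on the whole arc, and stays so by monotonicity. Its score there is at least the level of $z$. One step reduces the angle $\vartheta$ by $\arctan(\tau\sin\vartheta)\in[\tau\vartheta/2,\vartheta]$. $\square$

**Lemma 3.** *Every hard solution with finitely many steps is the limit, as $\beta\to\infty$, of solutions of (1) with $\lceil e^{\beta u_j}\rceil$ coincident tokens for each site $j$.*

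*Proof.* Coincident tokens stay together, so (1) is a self-map of a product of spheres with one factor per site. It is homotopic to the identity, hence surjective. Choose an orbit with the same final configuration as the hard solution. Along any convergent subsequence, the attention paid to sites inactive in the limit tends to zero. So the limit is a hard solution. By (5) and Lemma 1(d), applied from the heaviest site down, a hard solution is determined by its final configuration. $\square$

## 7 Tracking results for hardmax dynamics

**Theorem 2.** *Let $d\ge3$ and $0<\theta\le1/200$. There are $b_0,c_0>0$, depending only on $d$ and $\theta$, with the following property. For each $0<b<b_0$ there are a depth $T\ge c_0b^{-(d+1)}$, a finite list of levels in $[0,1]$ of which exactly two equal 1, and a curve $p:[0,T]\to\mathbb S^{d-1}$ with*
$$\|p(t)-p(t')\|\ge b|t-t'|/25\qquad\text{for }|t-t'|\le1.$$
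*For every $\tau\in(0,1/2)$, some hard solution with these levels has a site $x$ of level 0 with $\|x(t)-p(t)\|\le\theta b$ at all grid depths $t\le T$.*

*Proof.* We lead $x$ around a closed track of length about $b^{2-d}$ at speed about $b$. It is pulled by *stations*, which wait ahead of it and withdraw as it approaches. Each lap uses new stations whose levels are lower by $100b^2$, which allows about $b^{-2}$ laps. Used stations would mask the lighter ones, so chains of *relays* carry them to the poles.

Choose $\delta$ small in terms of $d,\theta$, and then $b$ small in terms of $\delta$. In this proof, $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on $d$. Set
$$w=\delta^5,\qquad\ell=b/\delta,\qquad r=b^2/\delta^2.$$

**Step 1: the track.** Write points as $\cos\varphi\,\xi+\sin\varphi\,e_d$, with $\xi$ in the equator $\mathbb S^{d-2}$. Distances to the track are measured in the metric $(\|\xi-\xi'\|^2+|\varphi-\varphi'|^2)^{1/2}$. For $|\varphi|\le4w$ it agrees with Euclidean distance up to a factor $1+O(w^2)$.

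Appendix A provides a closed unit-speed curve $\gamma$ in the equator, of length $L\asymp\ell^{3-d}$, with
$$\|\gamma''\|\le C/\ell,\qquad\|\gamma(s)-\gamma(s')\|\ge c\min\{|s-s'|,\ell\}\quad\text{for }|s-s'|\le L/2.\tag{7}$$
Let $(s(a),\varphi(a))$ be a unit-speed planar curve made of vertical segments $|\varphi|\le w/4$, joined alternately above and below by half-circles of a common radius in $[\ell,2\ell]$. Take $s$ nondecreasing, $s(0)=0$, and the pattern $L$-periodic in $s$. The track is $\Gamma(a)=(\gamma(s(a)),\varphi(a))$. Appendix A also verifies:

- **(T1)** Within distance $10b$ of any of its points, the track is a single arc whose tangent varies by $O(\delta)$.
- **(T2)** For $\rho\le3b$, the $\rho$-neighborhood of the track meets each meridian in an interval, possibly empty.

Set $p(t)=\Gamma(bt/20)$ and $\sigma(t)=s(bt/20)$. One lap takes depth $\Pi\asymp L\delta^6/b^2$, and $\sigma(t)=Lt/\Pi+O(\ell)$. Define
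$$U(s)=2w-100b^2s/L,$$
and let $T$ be the first depth with $U(\sigma(T))=w$. Then $T\asymp w\Pi/b^2$, so $T\ge c_0b^{-(d+1)}$.

**Step 2: positions and levels.** The *poles* $\pm e_d$ have level 1 and always rest. Their scores at $x$ are $\pm x_d$. All other levels will be below $3w$. Hence any other site within $1/2$ of a pole has a smaller score than that pole everywhere.

Let $\Xi_+$ be a maximal $3\delta b$-separated subset of the $3b$-neighborhood of $\gamma$ in the equator. Move each of its points by $\delta b$ to obtain $\Xi_-$. The union is $\delta b$-separated. For each $\xi$ in it, fix $s_\xi$ with $\|\gamma(s_\xi)-\xi\|\le4b$. A *column* is a pair $(\xi,s)$ with
$$s\in s_\xi+L\mathbb Z,\qquad -L/20\le s\le\sigma(T)+L/20.$$

For $\xi\in\Xi_+$, the column has relays $y_0,y_1,\dots$ on the meridian of $\xi$, with latitudes and levels
$$\varphi_i=\arcsin U(s)-ir,\qquad u_i=U(s)-i(1-\cos r).$$
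We continue while $\varphi_i\ge-w/2$ and the arc from $y_i$ to $e_d$ avoids the $2b$-neighborhood of the track. Thus $U(s)-2\delta^3b^2\le u_i\le U(s)$. The *parent* of $y_i$ is $y_{i-1}$, where $y_{-1}=e_d$. The parent's score at $y_i$ is exactly $u_i$. Columns over $\Xi_-$ are defined in the same way from $-e_d$.

Every point at distance $2b$ from the track is within $O(\delta b)$ of a relay, on each lap. To see this, push the point just outside the $(2+10\delta)b$-neighborhood. By (T2), one of its two meridian arcs to the poles avoids that neighborhood. A meridian of the corresponding sign lies within $4\delta b$, and its columns reach this latitude up to an error $r$.

Next take a maximal $\delta^{1/3}b$-separated set of points at distance $b$ from the track. Place a station at such a point $y$ for each $a\in[\sqrt2b,\ bT/20+2b]$ such that $\Gamma(a)$ is the track point nearest to $y$. Its parent is a relay of greatest score at $y$ among the columns with $|s-s(a)|\le\ell$. Its level is that score, and it belongs to its parent's column. By the preceding paragraph, its level is
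$$U(s(a))-b^2/2+O(\delta b^2).\tag{8}$$

We also need to locate the parent. Center the picture at $\Gamma(a)$ and divide lengths by $b$. Up to $O(\delta)$, the station is a unit normal $\nu$, and its parent $\zeta$ has $\|\zeta\|\ge2$ and $\|\zeta-\nu\|\le1$. Hence
$$\|\zeta-2\nu\|^2=2\|\zeta-\nu\|^2-\|\zeta\|^2+2=O(\delta).\tag{9}$$

**Step 3: the schedule.** A relay or station of level $u$ is *born* at the first grid depth with $u\ge U(\sigma(t))-10b^2$. At birth it is at its assigned position, and its earlier path is given by Lemma 1(d). It rests until its *release*. It then flies to its parent for as long as the parent rests.

- A station with parameter $a$ is released at the last grid depth with $a-bt/20\ge\sqrt2b$.
- The relays of column $(\xi,s)$ are released from lightest to heaviest, starting when $\sigma$ reaches $s+L/10$. Successive releases are 20 apart, except that $y_0$ waits a further $4\log(1/r)$. Waits are rounded up to the grid.

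These relay releases take depth $O(w/r+\log(1/r))=O(\delta\Pi)$. They end, with depth at least 10 to spare, before $\sigma$ reaches $s+L/5$. The sites of the column are born at depth 0 or before $\sigma$ reaches $s-L/20$. None is born while $\sigma<s-L/10$.

We claim that the schedule extends to a hard solution with the following properties after birth. Write $H_\xi=\{\alpha\xi+\alpha'e_d:\alpha\ge0,\ \alpha'\in\mathbb R\}$.

- **(I1)** Relays of column $(\xi,s)$ stay in $H_\xi$, and its stations stay within $2b$ of $H_\xi$.
- **(I2)** When $\sigma>s+L/5$, all its sites are within $1/2$ of a pole.

We add the sites in order of decreasing level. Let $z$ be the next one, in column $(\xi,s)$, say with $\xi\in\Xi_+$. The sites already added are born no later than $z$, so (I1) and (I2) apply to them from the birth of $z$ onward.

*Separation.* Suppose $s-L/10\le\sigma\le s+L/5$. By (I2), only columns $(\xi',s')$ with $|s-s'|\le L/2$ matter. If $|s-s'|>\ell$, then $\|\xi-\xi'\|\ge c\ell$ by (7), while the levels differ by $O(b^2)$. If $|s-s'|\le\ell$ and the columns differ, then $\|\xi-\xi'\|\ge\delta b$ and $|U(s)-U(s')|\le\delta^3b^2$. In this second case the stations have level below $U(s)-b^2/3$. Therefore, at any unit vector $x$ within $r$ of $H_\xi$ with $|x_d|\le3w$,
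$$\text{added sites of other columns, once born, score below }U(s)-\delta^2b^2/100.\tag{10}$$
This threshold is below every relay level in the column of $z$.

*Rest and first flight.* We check that $z$ is self-active at birth.

If $z=y_i$, other columns are excluded by (10). Heavier relays of its own column are excluded by $1-\cos kr\ge k(1-\cos r)$, and the poles by $|\sin\varphi_i|\le u_i$.

If $z$ is a station, the born sites in columns with $|s'-s(a)|\le\ell$ are all still at their assigned positions. The relays among them are excluded by the definition of its level. The stations among them are excluded by (8) and their separation, since $\delta^{2/3}\gg\delta$. The other columns are excluded by (7), (I1) and (I2), and the poles score at most $w/2$.

In both cases the parent's score at $z$ equals the level of $z$. Lemma 2 permits the rest and the first flight.

*Later flights.* Suppose $z$ is flying to $y_i$ when $y_i$ is released. Let $z$ step toward the moving $y_i$ until one of the resting sites $y_{i-1},\dots,y_{-1}$ is active at $z$. It then flies to that site.

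We show, by descending induction on $i$, that this rule is permitted and that $z$ is within angle $r/10$ of $y_i$ at the release, or $r^2/10$ if $i=0$. The first flight achieves this distance by Lemma 2(b) and the schedule; for a station it lasts at least $\Pi/20$. By (6), steps toward points of the convex cone $H_\xi$ do not increase the distance to $H_\xi$. So (I1) holds and (10) is available.

If $i\ge1$, steps toward $y_i$ keep $z$ in the geodesic ball $B$ of radius $1.1r$ about $y_{i-1}$. On $B$, the score of $y_{i-1}$ exceeds $u_i-(1-\cos r)$. It thus beats every site of the column lighter than $y_i$, including $z$. By (10), only $y_i,\dots,y_{-1}$ can be active at $z$, so the rule is permitted.

Within depth 6, the relay $y_i$ is within $r/10$ of $y_{i-1}$. On $B$ it then loses to $y_{i-1}$ by at least $1-\cos r-0.11r^2>0$. So by then $z$ is flying to some $y_j$ with $j<i$. If $j\ge0$, this flight starts at angle at most $(i-j+1)r$. It lasts at least $20(i-j)-6$, plus the extra wait if $j=0$. Lemma 2(b) gives the required distance.

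If $i=0$, then $z$ stays in the cap $z_d\ge U(s)-r^2/10$. There the pole beats every site of the column lighter than $y_0$. Other columns are excluded by (10) if $z_d\le3w$, and by their levels otherwise. Within depth 6, the relay $y_0$ is within $1/2$ of the pole, so the pole is active at $z$. A further depth 4 gives (I2). This proves the claim.

**Step 4: scores near $p(t)$.** Fix a grid depth $t$ with $t+\tau\le T$. Put $p=p(t)$ and $g=U(\sigma(t))-2b^2$. Define the tangent vector $V$ by $p(t+\tau)=R_p(V)$. Then $V=\frac b{20}(\mathbf t+O(\delta))$, where $\mathbf t$ is the unit tangent of the track. We claim that, for some $\eta=O(\delta^{1/3})$:

- **(A)** $\Psi_t(p)\le g+\eta b^2$.
- **(B)** For each unit vector $e\perp p$, some site $y$ scores at least $g-\eta b^2$ at $p$ and has $\langle y-V,e\rangle\ge b/30$.

For (A), unborn sites have level below $g$, and the poles score below $g$. Born sites in columns with $|s-\sigma(t)|>\ell$ are excluded by (7), (I1) and (I2). The remaining relays rest outside the $2b$-neighborhood of the track, so they score at most $g+O(\delta b^2)$.

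Among the remaining stations, only those within $3b$ of $p$ matter. For such a station write $a-bt/20=(\sqrt2-q/20)b$. If $q\le0$, it is at its assigned position, at squared distance at least $(3-O(\delta))b^2$ from $p$. If $q>0$, it has flown for depth at least $q$. By (9), its squared distance from $p$, divided by $b^2$, is at least
$$(2-e^{-q/2})^2+(\sqrt2-q/20)^2-O(\sqrt\delta)\ge3-O(\sqrt\delta).$$
Indeed, for $q\le4$ the two squares are at least $1+0.4q$ and $2-0.15q$, and for $q\ge4$ the first exceeds 3. Now (8) gives (A).

For (B), let $\nu$ be any unit normal to the track at $p$, tangent to the sphere. There is a resting relay within $O(\delta b)$ of $p+2b\nu$. There is also a station, still at its assigned position, within $O(\delta^{1/3}b)$ of $p+\sqrt2b\,\mathbf t+b\nu$. Both score $g+O(\delta^{1/3}b^2)$ at $p$. Choose $\nu$ along the normal component of $e$. Take the relay if $\langle e,\mathbf t\rangle\le0$ and the station otherwise. Then $\langle y-V,e\rangle\ge b/20-O(\delta^{1/3}b)$.

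**Step 5: the tracking site.** Add a site $x$ of level 0, equal to $p(t)$ at the last grid depth $t\le T$. Define its past by Lemma 1(d). Because of the poles, $\Psi_t\ge0$ everywhere, so these are $\Psi_t$-steps for the sites already built.

Apply (B) with $e$ along $\mathcal P_p^\perp x$. Since $\langle x-p,y\rangle\ge\langle\mathcal P_p^\perp x,y\rangle-D(x,p)$, (A) gives
$$\Psi_t(x)-\Psi_t(p)-\langle V,x\rangle\ge\frac b{30}\|\mathcal P_p^\perp x\|-D(x,p)-2\eta b^2.$$
Write $D_t=D(x(t),p(t))$. By Lemma 1(b) and (c),
$$(1+\tau^2)D_{t+\tau}\ge(1-2\tau)D_t+\tau\Big(\frac b{30}\|\mathcal P_p^\perp x\|-2\eta b^2\Big).$$
Suppose $D_{t+\tau}\le\theta^2b^2/2<D_t$. A step turns through an angle at most $\arctan(1/2)$. Hence $\langle x,p\rangle>0$ and $\|\mathcal P_p^\perp x\|\ge\theta b/2$. The last display then yields
$$\tfrac54\theta^2\ge\theta/60-2\eta.$$
This is false once $\delta$ is small enough that $\eta\le\theta/240$. Backward induction gives $\|x(t)-p(t)\|\le\theta b$ throughout. The levels and the curve $p$ do not depend on $\tau$. $\square$

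## 8 Lower bounds and $\epsilon$-stationary tokens

**Theorem 3.** *Let $d\ge3$ and $0<\tau<1/2$. There is $c=c(d,\tau)>0$ such that, for every $N\ge1$ and all $\beta\ge\beta_0(d,\tau,N)$, some prompt in $\mathbb S^{d-1}$ has a token with*
$$\|v(k\tau)\|\ge cN^{-\frac1{d+1}}\qquad\text{for every }0\le k<N.$$
*The prompt has $(2+o(1))e^\beta$ tokens as $\beta\to\infty$. Consequently, for all sufficiently large $\beta$,*
$$\sup_{\text{prompts}}\big(-\min\widetilde{\mathcal A}\big)\asymp N^{\frac{d-1}{d+1}},$$
*with constants depending only on $d$ and $\tau$.*

*Remark.* At sufficiently low temperature, Theorems 1 and 3 show that the worst-case number of layers before a given token first has $\|v\|\le\epsilon$ is of order $\epsilon^{-(d+1)}$. With Cauchy–Schwarz, they also show that the longest token path over $N$ layers has length of order $N^{d/(d+1)}$.

*Remark.* After decreasing $c$, the conclusion holds on an open set of prompts, so the tokens need not coincide. Our argument does not quantify $\beta_0$. We do not claim that (3) is sharp for small $\beta$ or for $d=2$.

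*Proof.* Apply Theorem 2 with $\theta=\tau/200$ and $b=c'N^{-1/(d+1)}$. Choose $c'=c'(d,\tau)$ so small that $b<b_0$ and $T\ge N$. Each step of the tracking site has length at least $\tau b/25-2\theta b=3\tau b/100$. By Lemma 3, the corresponding token has steps of length at least $\tau b/40$ for all large $\beta$. A step of (1) has length at most $\tau\|v\|$, so $\|v\|\ge b/40$. The two poles dominate the token count. The matching upper bound is Theorem 1. $\square$

## 9 The flow and its action

For the flow, put $K_N=\sum_{k<N}\|x(k+1)-x(k)\|^2$. When $T=N$, the number $-K_N/2$ is the minimum of $\mathcal A$ over paths that are affine between integer depths.

**Theorem 4.** *Let $d\ge3$. For every $N\ge1$ and all sufficiently large $\beta$, some prompt has a token whose flow trajectory satisfies*
$$-2\min\mathcal A=\int_0^N\|\dot x\|^2dt\ge K_N\ge c_dN^{\frac{d-1}{d+1}}.$$
*For every prompt and every $\beta\ge1$, the upper bound (3) holds with $K_N$ in place of $E_N$.*

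*Remark.* We do not prove a matching upper bound for the integral itself, which also counts oscillations between integer depths.

*Proof.* We use the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4). Let $G$ be a bounded set-valued map with closed graph and convex values. Suppose uniformly Lipschitz paths $X_m$ converge uniformly to $X$, and the distance from $(X_m,\dot X_m)$ to the graph of $G$ tends to zero almost everywhere. Then $\dot X\in G(X)$ almost everywhere.

Apply Theorem 2 with $\theta=1/200$ and $b=c'N^{-1/(d+1)}$, so that $T\ge N+1$. Interpolate the hard solutions along geodesics and let $\tau\to0$. A subsequence converges to a solution of
$$\dot y_j\in\mathcal P_{y_j}^\perp\operatorname{conv}\{y_k:k\text{ active at }y_j\}.$$
Its tracking site moves by at least $3b/100$ between consecutive integer depths.

Now solve the flow backward from the configuration at depth $N$, with multiplicities $\lceil e^{\beta u_j}\rceil$. Every limit point as $\beta\to\infty$ solves the same inclusion. If two solutions agree on all heavier sites, then (5) and Lemma 1(b) give $\dot D\ge-2D$ for their two positions of site $j$. Solutions with the same final data therefore coincide. So the flows converge to our solution, which proves the lower bound.

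For the upper bound, let $\tau\to0$ in the monotonicity established in Theorem 1. Then $f_t=\Phi_t-\kappa t$ is nonincreasing, and the proof of (4) applies to $\Delta_k=\max(f_k-f_{k+1})$. Let $g_k$ be the minimum of $f_t(x(t))$ on $[k,k+1]$, attained at $t_k$. Put $z=x(t_{k+1})$ and $A_k=\Delta_k+\Delta_{k+1}$. On $[k,t_{k+1}]$, Lemma 1(b) gives
$$\frac d{dt}\big(e^tD(x(t),z)\big)\ge e^t\big(f_t(x(t))-g_{k+1}-A_k\big).$$
Integrating from $t\in[k,k+1]$ to $t_{k+1}$,
$$0\le D(x(t),z)\le(e-e^{t-k})(g_{k+1}-g_k)+7A_k.$$
The case $t=k$ shows that $g_{k+1}-g_k+5A_k\ge0$. Hence $D(x(t),z)\le2(g_{k+1}-g_k)+17A_k$ on $[k,k+1]$, and
$$\|x(k+1)-x(k)\|^2\le16(g_{k+1}-g_k)+136A_k.$$
Sum over $k<N$, and use $g_N-g_0\le2$ and (4). $\square$

## A Track calculation

For $d=3$, let $\gamma$ be the equator. For $d\ge4$, take a cubical grid in $[0,1]^{d-2}$ with spacing comparable to $\ell$ and an even number of vertices per side. It has a Hamiltonian cycle, of length comparable to $\ell^{3-d}$. Round each corner with a circular arc whose radius is a quarter of the spacing. Map the cycle into the equator by a fixed smooth bi-Lipschitz chart, and parametrize by arclength. The result is $C^{1,1}$ and satisfies (7).

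For (T1), take two track points at distance $O(b)$. By (7), their coordinates $(s,\varphi)$ differ by $O(b)$, with $s$ taken modulo $L$. Since $b=\delta\ell$, they are joined by an arc of the planar curve of length $O(b)$. The track has curvature $O(1/\ell)$, so its tangent varies by $O(\delta)$ on that arc.

For (T2), fix $\xi$. By (7), the parameters $s$ with $\|\gamma(s)-\xi\|<\rho$ lie, modulo $L$, in an interval of length $O(b)$. There $\|\gamma(s)-\xi\|^2$ has second derivative at least $2-O(\delta)>0$, so these parameters form an interval. Since $s(a)$ is monotone, the corresponding values of $a$ also form an interval. For each of them, the $\rho$-ball about $\Gamma(a)$ meets the meridian of $\xi$ in an interval centered at $\varphi(a)$. As $\varphi$ is continuous, the union of these intervals is connected.
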